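# EMPIRICAL BAYES TWO-ACTION PROBLEMS WITHOUT INDEPENDENCE: REGRET EXPONENTS FOR STATIONARY PARAMETERS IN THE CONTINUOUS CASE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Johns and Van Ryzin [8] studied the test of $\lambda\le c$ against $\lambda>c$, under linear loss, in a continuous exponential family. They proved that an empirical Bayes test can come within $O(n^{-\beta})$ of the Bayes risk, with $\beta<1$. Their Theorems 3 and 4 require independent component problems, a smooth carrier and four integrability conditions. The moment conditions in their examples give $\beta<1/2$.

The independent case has been much refined. Monotone tests were studied by van Houwelingen [17], Stijnen [15], and Karunamuni and Yang [9]. Li and Gupta [11] reached the rate $(\log n)^{3+\epsilon}/n$. For a normal mean, Liang [12] and Pensky [14] reached $(\log n)^{3/2}/n$. Dependent samples have been treated under association or strong mixing; see Lei and Qin [10].

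Here we allow the parameters to form any stationary sequence, with no mixing or ergodicity assumption. The observations are independent given the parameters. As in [8], the regret is the risk at stage $n+1$ minus the Bayes risk for the common distribution $G$ of the parameters.

Suppose that $G$ has a finite mean and that its Bayes test changes action within a known compact interval $J$. Suppose also that $G$ gives mass $O(\epsilon^{2\mu})$ to $\{|\lambda-c|\le\epsilon\}$, and mass $O(\epsilon^\nu)$ to those $\lambda$ whose density falls below $\epsilon$ on $J$, where $0\le\nu\le\mu$. Our main result, Theorem 2, gives a monotone test whose regret, when $\mu\nu<1$, is at most of order

$$
\left(\frac{(\log n)^3}{n}\right)^{\beta},\qquad\text{where}\quad \frac1\beta=\frac1{1+\mu}+\frac1{1+\nu}. \tag{1}
$$

When $\mu\nu\ge1$ the bound is $1/n$ times a power of $\log n$. Thus the exponent is $1/2$ when both mass conditions are void. It is $3/5$ when $G$ has a bounded density near $c$, and $3/4$ when $G$ also has compact support.

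For compact support and $\mu<1$, a modified test needs no logarithm (Theorem 4). Theorem 5 shows that the resulting order $n^{-3/4}$ is exact in every family considered. It also shows that the exponent in (1) cannot be raised when $\lambda$ ranges over an open natural parameter space. Under independence, the test of Theorem 2 has regret $O((\log n)^3/n)$ (Theorem 3). Unrestricted dependence therefore has a polynomial cost, which these results determine.

The proofs pass through the sequence compound problem, treated in [7], [16] and, with rate $n^{-1/2}$ for finitely many states, in [18]. Chen et al. [3] study a nonsequential Gaussian compound problem with the same loss. Han and Zhang [4] use a marginal Bayes benchmark for estimation under correlated noise.

Sections 2 and 3 contain the procedure and some lemmas. Section 4 treats fixed parameter sequences, Section 5 gives the rates, and Section 6 gives the lower bound. Section 7 returns to the negative exponential and normal examples of [8].

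The model has the two forms used in [8]. For $x>a\ge-\infty$,

$$
\text{Case I: } f_\lambda(x)\propto e^{-\lambda x}h(x),\qquad\qquad \text{Case II: } f_\lambda(x)\propto\lambda^xh(x).
$$

Throughout, $h$ is known and positive, and $h$ and $1/h$ are bounded on compact subsets of $(a,\infty)$. The parameter ranges over an interval with $c$ in its interior, and all priors have finite means. A wrong decision costs $b|\lambda-c|$ and a correct one costs nothing.

Put $\theta=c-\lambda$ and $\ell(\theta)=\theta$ in Case I. Put $\theta=\log(\lambda/c)$ and $\ell(\theta)=c(e^\theta-1)$ in Case II. We regard priors as laws of $\theta$ when convenient. Define

$$
\rho_\theta(x)=f_\lambda(x)/f_c(x)=e^{\theta x-\psi(\theta)},\qquad g_\theta(x)=\ell(\theta)\rho_\theta(x).
$$

If $\delta(x)$ is the probability of deciding that $\theta$ is positive, the risk is

$$
R(\theta,\delta)=b\,\ell(\theta)^+-b\int\delta\,g_\theta f_c\,dx. \tag{2}
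$$

Write $R(G,\delta)$ and $g_G$ for the integrals with respect to $G$, and $r^*(G)$ for the Bayes risk. Since $g_\theta'=\theta\ell(\theta)\rho_\theta\ge0$, the function $g_G$ is nondecreasing. We call a zero $t_G$ of $g_G$ a *cut point* of $G$. With $\delta^t=1_{(t,\infty)}$ we then have

$$
R(G,\delta)-r^*(G)=b\int|\delta-\delta^{t_G}|\,|g_G|\,f_c\,dx. \tag{3}
$$

Let $\Lambda_1,\Lambda_2,\dots$ be strictly stationary with marginal $G$, and let $\theta_1,\theta_2,\dots$ be the transformed values. Given this sequence, the $X_i$ are independent with densities $f_{\Lambda_i}$. A rule $\delta_n$ formed from $X_1,\dots,X_n$ and applied to $X_{n+1}$ has risk

$$
r_n=E\,R(\theta_{n+1},\delta_n).
$$

The regret $r_n-r^*(G)$ can be negative under dependence, so our upper bounds are one-sided.

## 2. The empirical Bayes procedure

Fix $J=[x_-,x_+]\subset(a,\infty)$ and $w>0$ with $3w<x_--a$. Divide $J$ into finitely many intervals $B$, called cells, of length at most $w$. Let $B^+$ be the set of points within $2w$ of $B$ in Case I, and within $2w$ of $B\cup(B+1)$ in Case II. Put

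$$
p_B(\theta)=P_\theta(X\in B^+),\qquad q_B(\theta)=\inf_{x\in B}g_\theta'(x).
$$

We estimate $g_\theta$ with kernels of growing order, as in [11]. Let $\varphi_j$ be the orthonormal Legendre polynomials on $[-1,1]$. For $s=0,1$ and $d\ge1$ define

$$
K_{s,d}(y)=1_{\{|y|\le1\}}\sum_{j=0}^d\varphi_j^{(s)}(0)\varphi_j(y),\qquad
U_{s,d}(X,x)=\frac{K_{s,d}((X-x)/w)}{w^{s+1}f_c(X)}.
$$

In Case I take $s=1$ and $Y_d=U_{1,d}$. In Case II take $s=0$ and

$$
Y_d(X,x)=c\{U_{0,d}(X,x+1)-U_{0,d}(X,x)\}.
$$

For $n\ge3$ let $d=\lceil\log n\rceil$ and $v=d^{2s+1}$. Thus $v\asymp(\log n)^3$ in Case I and $v\asymp\log n$ in Case II. Let $\sigma_0$ be the larger of $\sqrt v$ and $\sup_{X,\,x\in J}|Y_d(X,x)|$. For $x\in B$ set

$$
y_i(x)=Y_d(X_i,x),\qquad Z_k(x)=\sum_{i\le k}y_i(x),\qquad \sigma_k^2=\sigma_0^2+v\,\#\{i\le k:X_i\in B^+\}. \tag{4}
$$

With $\chi(u)=\min\{1,(1+u)^+/2\}$, define the randomized rule

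$$
\pi_k(x)=\chi(Z_k(x)/\sigma_k),\qquad x\in J, \tag{5}
$$

and let $\pi_k$ be $0$ to the left of $J$ and $1$ to the right.

For each $k=0,\dots,n-1$, compute this rule from the *last* $k$ observations $X_{n-k+1},\dots,X_n$. Let $\bar\pi$ be the average of these $n$ rules. Our procedure is

$$
\delta_n=\delta^{t_n},\qquad\text{where } t_n\in J \text{ solves }\int_{t_n}^\infty f_c\,dx=\int\bar\pi f_c\,dx. \tag{6}
$$

The last step is the monotonization of [17]. Averaging over recent windows is a known device in the prediction of stationary sequences; see Han, Jana and Wu [5].

We have $(\delta_n-\bar\pi)(g_\theta-g_\theta(t_n))\ge0$ everywhere. By (2) and (6), $R(\theta,\delta_n)\le R(\theta,\bar\pi)$ for every $\theta$. Stationarity now gives, for $G$ with a cut point,

$$
r_n-r^*(G)\le\frac1n\,E\sum_{k=1}^n\{R(\theta_k,\pi_{k-1})-R(\theta_k,\delta^{t_G})\}. \tag{7}
$$

Below, $C$ denotes positive constants that may depend on the family, $b$, $c$, $J$, $w$, the cells and the quantities named in the hypotheses. They do not otherwise depend on the parameters or their joint law, and never on $n$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

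## 3. Preliminary lemmas

**LEMMA 1.** *If $I\subset(a,\infty)$ is a compact interval and $0\le u<\min I-a$, then $\rho_\theta(x)\le Ce^{-u|\theta|}$ for all $\theta$ and all $x\in I$. In particular, $g_\theta$ and $g_\theta'$ are bounded on $I$ uniformly in $\theta$.*

PROOF. For $\theta\ge0$, monotonicity gives $\rho_\theta(x+u)\int_{x+u}^\infty f_c\le1$. For $\theta<0$ it gives $\rho_\theta(x-u)\int_a^{x-u}f_c\le1$. This proves the first assertion. For the second, note that $g_\theta(x)$ equals $\theta\rho_\theta(x)$ or $c\{\rho_\theta(x+1)-\rho_\theta(x)\}$, and that $g_\theta'=\theta g_\theta$. ∎

**LEMMA 2.** *For every $d\ge1$, every $\theta$ and every $x\in B$,*

$$
|Y_d(X,x)|\le Cd^{s+3/2},\qquad E_\theta Y_d(X,x)^2\le Cd^{2s+1}p_B(\theta),
$$

$$
|E_\theta Y_d(X,x)-g_\theta(x)|\le Ce^{-d}\min(\theta^2,1).
$$

PROOF. The Legendre polynomials satisfy $|\varphi_j|\le(j+1)^{1/2}$ and $|\varphi_j^{(s)}(0)|\le C(j+1)^s$. Hence $|K_{s,d}|\le Cd^{s+3/2}$ and $\int K_{s,d}^2\le Cd^{2s+1}$. This gives the first bound, and also

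$$
E_\theta U_{s,d}(X,x)^2\le Cd^{2s+1}\max_{|y|\le w}\rho_\theta(x+y).
$$

The monotone function $\rho_\theta$ is at least this maximum throughout $[x-2w,x-w]$ or throughout $[x+w,x+2w]$. So the maximum is at most $CP_\theta(|X-x|\le2w)$. The same holds at $x+1$, and the second bound follows.

Next,

$$
E_\theta U_{s,d}(X,x)=\rho_\theta(x)\,w^{-s}\int K_{s,d}(y)e^{\theta wy}\,dy.
$$

For polynomials $Q$ of degree at most $d$ we have $\int K_{s,d}Q=Q^{(s)}(0)$. Also $\sum_{j>d}|u|^j/j!\le3^{1-d}u^2e^{3|u|}$. The last expectation therefore differs from $\theta^s\rho_\theta(x)$ by at most

$$
Cd^{3/2}3^{-d}\theta^2e^{3w|\theta|}\rho_\theta(x).
$$

Apply Lemma 1 on $[x_-,x_++1]$ with $3w<u<x_--a$. ∎

The next lemma is a potential argument of the kind used for repeated games [2], a subject going back to Hannan [6]. The indicator in it is what permits rates faster than $n^{-1/2}$.

**LEMMA 3.** *Let $y_k$ be real numbers with partial sums $Z_k$, $Z_0=0$. Let $\sigma_0>0$ and $|y_k|\le\sigma_{k-1}\le\sigma_k\le2\sigma_{k-1}$. Then*

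$$
Z_n^+-\sum_{k=1}^n\chi\Big(\frac{Z_{k-1}}{\sigma_{k-1}}\Big)y_k\le\sigma_0+\sum_{k=1}^nD_k,
$$

*where*

$$
D_k=\frac{y_k^2+\sigma_k^2-\sigma_{k-1}^2}{\sigma_{k-1}}\,1\{|Z_{k-1}|\le3\sigma_{k-1}\}.
$$

PROOF. Let $\Phi(z,\sigma)=(z+\sigma)^2/(4\sigma)$ for $|z|\le\sigma$, and $\Phi(z,\sigma)=z^+$ otherwise. Then $\Phi\ge z^+$ and $0\le\partial_\sigma\Phi\le1/4$. Moreover $\partial_z\Phi=\chi(z/\sigma)$ has Lipschitz constant $1/(2\sigma)$ in $z$. Thus

$$
\Phi(Z_k,\sigma_k)-\Phi(Z_{k-1},\sigma_{k-1})-\chi(Z_{k-1}/\sigma_{k-1})y_k\le\frac{y_k^2}{4\sigma_{k-1}}+\frac{\sigma_k-\sigma_{k-1}}4.
$$

If $|Z_{k-1}|>3\sigma_{k-1}$, then $Z_k$ has the sign of $Z_{k-1}$ and $|Z_k|>\sigma_k$, so the left side is zero. In all cases it is at most $D_k$. Sum over $k$ and use $\Phi(0,\sigma_0)=\sigma_0/4$. ∎

**LEMMA 4.** *Let $M$ be a nonrandom, continuously differentiable function with $M'\ge S\ge0$ on a cell $B$. Let $\Delta(x)\ge0$ be random, with $\|\Delta(x)\|_4\le\sigma$ on $B$ for some $\sigma>0$. Then*

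$$
\int_BP\{\Delta(x)\ge|M(x)|\}^{1/2}dx\le\frac{C\sigma}{\sigma+S}.
$$

PROOF. By Markov's inequality the integrand is at most $\min(1,\sigma^2/M(x)^2)$. Its integral is at most $w$. If $S>0$, the substitution $u=M(x)$ bounds it also by $4\sigma/S$. ∎

## 4. The total regret along a fixed parameter sequence

For a given cell write

$$
p_k=p_B(\theta_k),\qquad q_k=q_B(\theta_k),\qquad N_k=\sum_{i\le k}p_i,\qquad S_k=\sum_{i\le k}q_i.
$$

**THEOREM 1.** *For any fixed $\theta_1,\dots,\theta_n$ and any $t\in J$, the rules (5) satisfy*

$$
\sum_{k=1}^n\{ER(\theta_k,\pi_{k-1})-R(\theta_k,\delta^t)\}\le C\sqrt v\,\log n+C\sum_B\sum_{k=1}^n\frac{vp_k}{\sqrt{vN_k}+S_k}. \tag{8}
$$

The sum $S_k$ plays the part of the accumulated curvature in Bartlett, Hazan and Rakhlin [1]. There the curvature is observed; here it is not.

PROOF. By (2), the left side equals

$$
b\int_JE\sum_k(\delta^t-\pi_{k-1})g_{\theta_k}\,f_c\,dx.
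$$

The variable $y_k$ is independent of $\pi_{k-1}$. By Lemma 2, replacing $g_{\theta_k}$ by $y_k$ changes the expression by at most $Cne^{-d}\le C$. Since $\delta^tZ_n\le Z_n^+$, Lemma 3 bounds it by

$$
C\sigma_0+C\sum_B\sum_k\int_BED_k(x)\,dx. \tag{9}
$$

Lemma 2 also gives $\sigma_0\le C\sqrt v\log n$.

Fix a cell. Put $M_k=\sum_{i\le k}g_{\theta_i}$ and $\bar\sigma_k^2=E\sigma_k^2=\sigma_0^2+vN_k$. Independence and Lemma 2 give $|EZ_k-M_k|\le C$ and

$$
E(Z_k-EZ_k)^4\le C\{(vN_k)^2+\sigma_0^2vN_k\},\qquad E\sigma_k^4\le\bar\sigma_k^4+v^2N_k\le2\bar\sigma_k^4.
$$

Consequently $\Delta_k=|Z_k-M_k|+3\sigma_k$ satisfies

$$
\|\Delta_k(x)\|_4\le C\bar\sigma_k. \tag{10}
$$

Let $\xi$ be the count in (4). Then

$$
E(1+\xi)^{-1}=\int_0^1Eu^\xi\,du\le\int_0^1e^{-N_k(1-u)}du\le1/N_k.
$$

It follows that $E\sigma_k^{-2}\le\min\{\sigma_0^{-2},(vN_k)^{-1}\}\le2\bar\sigma_k^{-2}$.

The event $|Z_k|\le3\sigma_k$ implies $\Delta_k\ge|M_k|$, and $M_k'\ge S_k$ on $B$. The Schwarz inequality and Lemma 4 therefore give

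$$
\int_BE\big[\sigma_k^{-1}1\{|Z_k|\le3\sigma_k\}\big]dx\le\frac C{\bar\sigma_k+S_k}.
$$

The numerator of $D_k$ depends only on $X_k$ and has mean at most $Cvp_k$. Hence

$$
\int_BED_k\,dx\le\frac{Cvp_k}{\bar\sigma_{k-1}+S_{k-1}}\le\frac{Cvp_k}{\bar\sigma_k+S_k}.
$$

The last step uses $\bar\sigma_k\le\sqrt2\,\bar\sigma_{k-1}$, $\bar\sigma_{k-1}\ge1$ and $q_k\le C$. Substitution in (9) completes the proof. ∎

In particular, the total regret in (8) is $O(v\log n)$ for every sequence of $\lambda$'s in a compact parameter set that excludes $c$.

## 5. Rates of convergence for stationary parameters

We use two conditions on $G$, each required for all $\epsilon>0$:

$$
G\{|\lambda-c|\le\epsilon\}\le A\epsilon^{2\mu}, \tag{M}
$$

$$
G\{\lambda:\inf_{x\in J}f_\lambda(x)\le\epsilon\}\le A\epsilon^\nu. \tag{T}
$$

Here $A\ge1$, so each condition is void when its exponent is zero. Condition (M) resembles the margin condition of [13], but is imposed on the prior. It holds with $\mu=1/2$ if $G$ has a bounded density near $c$. Condition (T) holds for every $\nu$ if $G$ has compact support, by which we mean that it is carried by a compact subset of the parameter interval.

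**THEOREM 2.** *Let $(\Lambda_i)$ be stationary, with a marginal $G$ that has a cut point in $J$ and satisfies (M) and (T), where $0\le\nu\le\mu$. Suppose that $(3+4\mu)w<x_--a$, and define $\beta$ by (1). Then the procedure (6) satisfies*

$$
r_n-r^*(G)\le
\begin{cases}
C(v/n)^\beta&\text{if }\mu\nu<1,\\
Cv(\log n)^2/n&\text{if }\mu\nu=1,\\
Cv(\log n)/n&\text{if }\mu\nu>1.
\end{cases}
$$

The restriction on $w$ is void when $a=-\infty$. Otherwise any $w<(x_--a)/7$ serves for all $\mu\le1$. The procedure makes no other use of $A$, $\mu$ or $\nu$.

PROOF. Fix a cell and write $p=p_B(\theta)$, $q=q_B(\theta)$. We first show that, for $\theta\sim G$ and all $\epsilon>0$,

$$
P(q\le\epsilon)\le C\epsilon^\nu,\qquad E[p\,1\{q\le\epsilon p\}]\le C\epsilon^\mu. \tag{11}
$$

Let $\tilde\rho_\theta=\rho_\theta$ in Case I and $\tilde\rho_\theta=(1+e^\theta)\rho_\theta$ in Case II. Then $g_\theta'$ equals $\theta^2\tilde\rho_\theta$ or $c\theta\tanh(\theta/2)\tilde\rho_\theta$, respectively. Therefore

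$$
Cq\ge\min(\theta^2,1)\inf_B\tilde\rho_\theta,\qquad p\le Ce^{2w|\theta|}\sup_B\tilde\rho_\theta\le Ce^{3w|\theta|}\inf_B\tilde\rho_\theta. \tag{12}
$$

For $\theta$ near zero, $\inf_J\rho_\theta$ is bounded below. So $q\le\epsilon$ implies $\theta^2\le C\epsilon$ or $\inf_J\rho_\theta\le C\epsilon$. This proves the first part of (11).

Now suppose $q\le\epsilon p$. If $|\theta|\le1$, then (12) gives $\theta^2\le C\epsilon$, an event of probability at most $C\epsilon^\mu$. If $|\theta|>1$, then (12) gives $e^{-3w|\theta|}\le C\epsilon$. Lemma 1 with $u=(3+4\mu)w$ then yields $p\le Ce^{-(1+4\mu)w|\theta|}\le C\epsilon^\mu$. This proves the second part.

If $S_m\le mz$, at least half of $q_1,\dots,q_m$ are at most $2z$. Markov's inequality, applied to the number of such terms, gives

$$
P(S_m\le mz)\le2P(q\le2z)\le Cz^\nu,\qquad z>0, \tag{13}
$$

whatever the dependence.

Split the inner sum in (8) into blocks $m\le k<2m$, with $m=1,2,4,\dots$ and $m\le n$. For one block put

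$$
V(z)=\sum_{m\le k<2m}p_k1\{S_k\le mz\}.
$$

This vanishes unless $S_m\le mz$. Its terms with $q_k>\epsilon p_k$ add up to at most $mz/\epsilon$. By (11) and (13),

$$
EV(z)\le Cm(z^{1+\nu}/\epsilon+\epsilon^\mu).
$$

The choice $\epsilon=z^{(1+\nu)/(1+\mu)}$ gives

$$
EV(z)\le Cmz^\kappa,\qquad\kappa=\frac{\mu(1+\nu)}{1+\mu}. \tag{14}
$$

Over any set of indices, $\sum p_k/\sqrt{N_k}\le2(\sum p_k)^{1/2}$. So the terms of the block with $S_k\le mz$ contribute at most $2\sqrt{vV(z)}$. By (13), (14) and the Schwarz inequality,

$$
E\sqrt{V(z)}\le C\sqrt m\,z^{(\nu+\kappa)/2}.
$$

The terms with $2^jmz<S_k\le2^{j+1}mz$ contribute at most $vV(2^{j+1}z)/(2^jmz)$. They occur only when $2^jz\le C$, because $q$ is bounded. The expected sum over the block is thus at most

$$
C\sqrt{vm}\,z^{(\nu+\kappa)/2}+Cv\sum_{j\ge0:\,2^jz\le C}(2^jz)^{\kappa-1}. \tag{15}
$$

Observe that $\kappa-1$ has the sign of $\mu\nu-1$. If $\mu\nu<1$, take $z=(v/m)^{\beta/(1+\nu)}$. Since

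$$
\frac{\nu+\kappa}{1+\nu}=2-\frac1\beta,\qquad\frac{\kappa-1}{1+\nu}=1-\frac1\beta,
$$

both parts of (15) are at most $Cm(v/m)^\beta$. Here $\beta<1$, so the blocks add up to at most $Cn(v/n)^\beta$.

If $\mu\nu\ge1$, take $z=1/m$. Then (15) is at most $Cv\log(2m)$ when $\mu\nu=1$, and at most $Cv$ when $\mu\nu>1$. There are $O(\log n)$ blocks.

In each case the first term of (8) is absorbed. Apply Theorem 1 conditionally on the parameters and use (7). ∎

A mild restriction on the dependence makes (M) and (T) unnecessary.

**THEOREM 3.** *Let $(\Lambda_i)$ be stationary, with a marginal $G$ that has a cut point in $J$. Let $\mathcal K$ be a compact set of parameter values with $c\notin\mathcal K$ and $G(\mathcal K)\ge1/A$. The procedure (6) has the following properties.*

*(a) If $\operatorname{Var}\sum_{i\le m}1_{\mathcal K}(\Lambda_i)\le Am^{3/2}$ for all $m$, then $r_n-r^*(G)\le Cv(\log n)/n$.*

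*(b) If the $\Lambda_i$ are independent, then $r_n-r^*(G)\le Cv/n$.*

Such a set $\mathcal K$ exists, for some $A$, unless $G$ is concentrated at $c$. In that case all risks vanish.

PROOF. (a) Each $q_B$ is bounded below on $\mathcal K$. Chebyshev's inequality therefore gives $S_m\ge m/C$ outside an event of probability at most $Cm^{-1/2}$. Outside this event the block $m\le k<2m$ contributes at most $Cv$ to (8). It always contributes at most $C\sqrt{vm}$. Its expected contribution is thus at most $Cv$, and (7) applies.

(b) The proof of (10) used only independence and Lemma 2, whose bounds may be integrated with respect to $G$. So (10) holds unconditionally with $M_k=kg_G$ and with $\bar\sigma_k$ replaced by $\sigma_0+\sqrt{vk}$. On $J$ we have $1/C\le g_G'\le C$. Also, $\pi_k(x)\ne\delta^{t_G}(x)$ implies $\Delta_k(x)\ge|M_k(x)|$. Minkowski's inequality and Lemma 4 give, for $k\ge1$,

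$$
\Big\|\int_J|\pi_k-\delta^{t_G}|\,dx\Big\|_2\le C\,\frac{\sigma_0+\sqrt{vk}}k.
$$

Averaging over $k$ and using (6), we obtain $\|t_n-t_G\|_2\le C\sqrt{v/n}$. By independence and (3), the regret is at most $CE(t_n-t_G)^2$. ∎

For compactly supported priors the logarithm in Theorem 2 can be removed by letting the data choose the order of the kernel. Let $K(y)=(3y^2-1)1_{\{|y|\le1\}}$ and put

$$
W_i=\frac{K((X_i-x_-)/w)}{wf_c(X_i)},\qquad T_k=2+\frac{(W_1+\dots+W_{k-1})^+}{\sqrt k},\qquad d_k=\lceil2\log T_k\rceil.
$$

In place of (4) use

$$
y_k(x)=Y_{d_k}(X_k,x),\qquad Z_k=\sum_{i\le k}y_i,\qquad\sigma_k=\sigma_0\sqrt{k+1}. \tag{16}
$$

Here $\sigma_0\ge1$ is a constant so large that $|y_k|\le\sigma_{k-1}$ always. It exists by Lemma 2, because $T_k\le C\sqrt k$.

**THEOREM 4.** *Let $(\Lambda_i)$ be stationary, with a marginal $G$ that has compact support, has a cut point in $J$, and satisfies (M) with $0\le\mu<1$. The procedure given by (16), (5) and (6) satisfies*

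$$
r_n-r^*(G)\le Cn^{-(1+\mu)/2}.
$$

PROOF. Inequality (7) remains valid. Condition on the parameters, and put

$$
Q_k=\sum_{i\le k}\theta_i^2,\qquad\tau_k=1+Q_{k-1}/\sqrt k.
$$

Two integrations by parts give

$$
E_\theta W_1=\tfrac14\rho_\theta(x_-)\theta^2w^2\int_{-1}^1(1-y^2)^2e^{\theta wy}dy.
$$

On the support of $G$, both $E_\theta W_1$ and $q_B(\theta)$ therefore lie between $\theta^2/C$ and $C\theta^2$.

Let $\zeta_k=k^{-1/2}|\sum_{i<k}(W_i-EW_i)|$. The $W_i$ are bounded and independent, so each moment of $\zeta_k$ is bounded uniformly in $k$. Moreover

$$
\frac{\tau_k}{C(1+\zeta_k)}\le T_k\le C(1+\zeta_k)\tau_k.
$$

Hence $ET_k^u\le C_u\tau_k^u$ for every real $u$.

Fix $\eta>0$ with $1-3\eta>\mu$. By Lemma 2, $\|y_k\|_4\le C\tau_k^\eta$. The same lemma shows that the bias of $y_k$ given $X_1,\dots,X_{k-1}$ has $L^4$ norm at most $C\theta_k^2/\tau_k^2$. On a block these bounds telescope:

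$$
\sum_{m\le k<2m}\frac{\theta_k^2}{\tau_k^2}\le Cm\sum_{m\le k<2m}\frac{Q_k-Q_{k-1}}{(\sqrt m+Q_{k-1})(\sqrt m+Q_k)}\le\frac{C\sqrt m}{\tau_m}. \tag{17}
$$

Thus $Z_{k-1}-M_{k-1}$ is a martingale plus a term of $L^4$ norm at most $C\sqrt k$. By the inequalities of Burkholder and Minkowski, the martingale has $L^4$ norm at most $C(\sum_{i<k}\tau_i^{2\eta})^{1/2}$. Since $\tau_i\le\tau_k\sqrt{k/i}$, it follows that $\|\Delta_{k-1}\|_4\le C\sqrt k\,\tau_k^\eta$. Lemma 4, with $S=Q_{k-1}/C$, gives

$$
\int_JP\{|Z_{k-1}|\le3\sigma_{k-1}\}^{1/2}dx\le C\tau_k^{\eta-1}.
$$

The Schwarz inequality then yields $\int_JED_k\,dx\le Ck^{-1/2}\tau_k^{3\eta-1}$.

Repeat the derivation of (9), using (17) for the bias. The conditional expectation of the sum in (7) is at most

$$
C+C\sum_{k\le n}k^{-1/2}\tau_k^{3\eta-1}+C\sum_{m=2^j\le n}\sqrt m/\tau_m.
$$

The argument for (13), applied to the $\theta_i^2$, gives $P(\tau_k\le y)\le C(y/\sqrt k)^\mu$ for $y\ge1$. Summation over dyadic values of $y$ shows that

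$$
E\tau_k^{-1}\le E\tau_k^{3\eta-1}\le Ck^{-\mu/2}.
$$

The expected total is therefore at most $Cn^{(1-\mu)/2}$. ∎

Knowledge of $J$ can often be dispensed with at a small cost.

**COROLLARY 1.** *Let $\omega_n\to\infty$. There is a procedure, depending only on the family, $c$ and $(\omega_n)$, with the following properties for stationary sequences whose marginal has a cut point anywhere in $(a,\infty)$.*

*(a) Let (M) hold and let $0\le\nu\le\mu$. Suppose that $\nu=0$, or that $G$ has compact support, or that $a=-\infty$ and $G\{f_\lambda(0)\le\epsilon\}\le A\epsilon^\nu$ for all $\epsilon>0$. Then the regret is at most $O(n^{-\beta'})$ for every $\beta'<\min(\beta,1)$.*

*(b) Under the remaining hypotheses of Theorem 3, its bounds hold with an additional factor $\omega_n$.*

*For independent parameters, a variant has regret $O(\omega_nv/n)$ for every prior with finite mean, with or without a cut point.*

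PROOF. Take compact intervals $J_m\subset\operatorname{int}J_{m+1}$ that exhaust $(a,\infty)$, and widths $w_m$ with $(3+4m)w_m<\min J_m-a$.

If $a=-\infty$, Lemma 1 holds for all $u$. It gives $\inf_{J_m}\rho_\theta\ge\rho_\theta(0)^{1+\eta}/C_{m,\eta}$ for each $\eta>0$. So in each case of (a), condition (T) holds on every $J_m$, with exponent $\nu$ or with any smaller positive exponent.

In (a) it suffices to use rational exponents. We may also take $A$ to be an integer and enclose the relevant compact sets in members of a fixed countable collection. The sequences in question then fall into countably many classes. On class $i$, the required bound of Theorem 2 or 3 holds for the rule built on $J_m$, with a constant $C(i,m)$, for all $m\ge m_i$.

Use $J_{m(n)}$, where $m(n)\to\infty$ so slowly that, for large $n$, $C(i,m(n))\le\min(\omega_n,\log n)$ whenever $\max(i,m_i)\le m(n)$. This proves (a) and (b).

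For the variant, inspect $Z_n$ at the two endpoints of $J_{m(n)}$. Use $\delta\equiv1$ if both values are positive, $\delta\equiv0$ if both are negative, and (6) otherwise. If both signs agree with those of $g_G$, the rule used is Bayes when $G$ has no cut point, and is (6) when the cut point is interior to $J_{m(n)}$.

Consider priors with $G(\mathcal K)\ge1/A$, $E|\Lambda|\le A$, and no cut point outside $J_{m-1}$. Near each endpoint of $J_m$, the function $g_G$ has no zero and $g_G'$ is bounded below. So $|g_G|$ is bounded below at the endpoints, uniformly over this class. By Lemma 2 and Chebyshev's inequality, a wrong sign has probability at most $C_mv/n$. By independence it costs at most $bE|\Lambda-c|$. Choose $m(n)$ as before. ∎

The last assertion covers all the priors in Theorems 3 and 4 of [8], with a faster rate. It is close to the result of [11] and is included for comparison.

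## 6. A lower bound

Slowly moving Markov chains are also the source of the lower bounds for prediction in [5]. Here the chain moves among pieces of a prescribed prior, all having the same cut point. Write $G_0\wedge G_1$ for the largest measure below both $G_0$ and $G_1$.

**THEOREM 5.** *Let $0<\nu\le\mu$, and let $G_0,G_1$ have cut points $t_0<t_1$. Suppose that for all small $\epsilon$, for $j=0,1$ and for both signs,*

$$
G_j\{\epsilon<\pm\theta\le2\epsilon\}\ge\epsilon^{2\mu}/A. \tag{18}
$$

*If $\nu<\mu$, suppose also that for all small $\epsilon$,*

$$
(G_0\wedge G_1)\{\epsilon<|g_\theta(t_0)|+|g_\theta(t_1)|\le2\epsilon\}\ge\epsilon^\nu/A. \tag{19}
$$

*Then there are two stationary, strongly mixing parameter sequences with marginals $G_0$ and $G_1$, not depending on $n$, under which the risks $r_n^{(0)},r_n^{(1)}$ of any procedure satisfy*

$$
\max_{j=0,1}\{r_n^{(j)}-r^*(G_j)\}\ge n^{-\beta}/C\qquad\text{for all }n\ge1.
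$$

PROOF. For integers $m\ge m_0$, with $m_0$ large, put

$$
\epsilon_m=2^{-m},\quad z_m=\epsilon_m^{2(1+\mu)/(1+\nu)},\quad u_m=\frac{z_m}{\epsilon_m^2},\quad n_m=\frac1{u_m\epsilon_m^4},\quad P_m=\frac{z_m^\nu}{4A}.
$$

Then $u_m\le1$ and

$$
P_mu_m=\epsilon_m^{2\mu}/(4A),\qquad P_mz_m=n_m^{-\beta}/(4A). \tag{20}
$$

*Decomposition of the priors.* Let $F_m$ be the normalized restriction of $G_0\wedge G_1$ to the set in (19) with $\epsilon=z_m$. If $\nu=\mu$, then $u_m=1$ and $F_m$ is not needed. Let $L_{jm}$ be a mixture of the normalized restrictions of $G_j$ to the two sets in (18) with $\epsilon=\epsilon_m$. Put

$$
H_{jm}=(1-u_m)F_m+u_mL_{jm}.
$$

On these two sets $g_\theta(t_j)$ is at least $\epsilon_m/C$ and at most $-\epsilon_m/C$, respectively. Also $|g_{F_m}(t_j)|\le2u_m\epsilon_m^2$. The weights in $L_{jm}$ can therefore be chosen so that $H_{jm}$ has cut point $t_j$, and then

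$$
|g_{L_{jm}}(t_j)|\le2\epsilon_m^2. \tag{21}
$$

The sets carrying the $F_m$ are disjoint for different $m$, and so are those carrying the $L_{jm}$. By (18)–(20), $\sum_mP_mH_{jm}\le G_j/2$. Thus

$$
G_j=P_*H_{j*}+\sum_mP_mH_{jm},\qquad P_*=1-\sum_mP_m,
$$

for a prior $H_{j*}$. By linearity it too has cut point $t_j$.

*The sequences.* Set $n_*=2$ and consider a Markov chain on $\{*,m_0,m_0+1,\dots\}$. From state $m$ it stays put with probability $1-1/n_m$. Otherwise it draws a state $l$ with probability proportional to $P_l/n_l$. This chain is irreducible and aperiodic, and it is reversible with stationary law $(P_m)$. Start it in that law.

Given the chain, draw the parameters independently, from $H_{jm}$ when the state is $m$. The resulting sequence is stationary and strongly mixing, with marginal $G_j$.

*Closeness in state $m$.* We have $g_\theta(t_j)=\ell'(0)\theta+O(\theta^2)$ near zero. So (21) gives $|\int\theta\,dL_{jm}|\le C\epsilon_m^2$. Since $c$ is an interior point,

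$$
\rho_\theta(x)=1+\theta(x-\psi'(0))+O(\theta^2)\quad\text{in }L^2(f_c\,dx).
$$

Hence $\int\rho_\theta\,dL_{jm}$ is within $C\epsilon_m^2$ of $1$ in that space. The laws of $X$ under $L_{0m}$ and $L_{1m}$ thus have squared Hellinger distance at most $C\epsilon_m^4$.

By convexity, the squared distance under $H_{0m}$ and $H_{1m}$ is at most $Cu_m\epsilon_m^4=C/n_m$. For $n\le n_m$, the corresponding $n$-fold product densities $\mathbf f_0,\mathbf f_1$ satisfy

$$
\int\min(\mathbf f_0,\mathbf f_1)\ge\tfrac12\Big(\int\sqrt{\mathbf f_0\mathbf f_1}\Big)^2\ge\tfrac12(1-C/n_m)^{2n}, \tag{22}
$$

which is bounded away from zero.

*The regret.* On $[t_0,t_1]$ we have $g_{H_{jm}}'\ge u_m\epsilon_m^2/C=z_m/C$. On the middle third of this interval the two Bayes rules disagree and $|g_{H_{jm}}|\ge z_m/C$. By (3), every rule $\delta$ satisfies

$$
\sum_{j=0,1}\{R(H_{jm},\delta)-r^*(H_{jm})\}\ge z_m/C. \tag{23}
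$$

Under sequence $j$, the rule $\delta^{t_j}$ is Bayes in every state. The excess risk of any procedure over $\delta^{t_j}$, given the chain and $X_1,\dots,X_n$, is therefore nonnegative.

Choose the least $m\ge m_0$ with $n_m\ge n$, so that $n_m\le Cn$. Retain only the event that the chain is in state $m$ at times $1,\dots,n+1$. Its probability is at least $P_m(1-1/n_m)^n\ge P_m/4$. By (22), (23) and (20), the two regrets add up to at least $P_mz_m/C\ge n^{-\beta}/C$. ∎

**COROLLARY 2.** *In every family of Section 1, the order in Theorem 4 cannot be improved for $0<\mu<1$. If the parameter interval is the whole natural parameter space and is open, the exponent $\beta$ in Theorem 2 cannot be increased for any $0\le\nu\le\mu$ with $\mu\nu<1$.*

PROOF. Choose $t_0<t_1$ in $J$. On a short interval about zero, give $\theta$ a density proportional to $|\theta|^{2\mu-1}$ on each side. The two sides can be weighted to put the cut point at $t_j$. These priors have compact support and satisfy (M), (T) and (18). Theorem 5 proves the first assertion, and the second when $\nu=\mu>0$. Letting $\mu\downarrow0$ covers $\nu=\mu=0$.

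Now let $\nu<\nu'<\mu$. As $\theta$ increases to its upper limit, $\rho_\theta(x)\to0$ and $\theta=o(|\log\rho_\theta(x)|)$. For a finite limit this holds because $\psi\to\infty$. For an infinite limit it holds because the proof of Lemma 1 allows any $u$ when $\theta>0$. Consequently $\log|g_\theta(x)|\sim\log\rho_\theta(y)$, uniformly for $x,y\in J$.

For all large $m$, add to both priors an atom of mass $2^{-m\nu'}$ at a point near this limit where $|g_\theta(t_0)|+|g_\theta(t_1)|=2^{-m}$. Readjust the two central weights to retain total mass one and the cut points. At the $m$th atom, $\inf_J\rho_\theta=2^{-m+o(m)}$ and $\ell(\theta)=2^{o(m)}$. The means are therefore finite, (T) holds with $\nu$, and (19) holds with $\nu'$. Apply Theorem 5 and let $\nu'\downarrow\nu$. ∎

## 7. Two examples

For the following conjugate priors, [8] obtains exponents approaching $1$ under independence (in the first example, as the shape parameter grows). We use Case I. In both examples (M) and (18) hold with $\mu=1/2$, and we take $5w<x_--a$.

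By the *best exponent* we mean the supremum of those $\beta'$ for which one procedure has regret at most $O(n^{-\beta'})$ under every stationary sequence with a marginal in the stated class.

**EXAMPLE 1** (Negative exponential). Let $f_\lambda(x)=\lambda e^{-\lambda x}$ for $x>0$. Let $G$ have density proportional to $\lambda^ue^{-\alpha\lambda}$, with $u,\alpha>0$. The cut point is $(2+u)/c-\alpha$ when this is positive.

If $\inf_Jf_\lambda\le\epsilon$, then either $\lambda\le C\epsilon$ or $\lambda\ge(1+o(1))\log(1/\epsilon)/x_+$. So (T) holds for every $\nu<\min(1,\alpha/x_+)$.

As $\lambda\to\infty$, $|g_\theta(t_0)|+|g_\theta(t_1)|$ is asymptotic to a multiple of $\lambda^2e^{-\lambda t_0}$. Two such priors with the same $\alpha$ therefore satisfy (19) for every $\nu>\alpha/t_0$. Taking $t_0$ near $x_+$ in Theorem 5 and comparing with Theorem 2 gives the following.

**COROLLARY 3.** *Fix $\alpha>0$ with $c(\alpha+x_+)>2$, and consider these gamma priors with cut point in $J$. The best exponent is $3/4$ if $x_+\le2\alpha$, and $3(\alpha+x_+)/(2\alpha+5x_+)$ otherwise.*

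**EXAMPLE 2** (Normal). Let $X\sim N(-\lambda,1)$, and let $G$ be normal with variance $V$. Such a prior always has a cut point, which is a strictly monotone function of the prior mean.

As $|\lambda|\to\infty$, both $f_\lambda(x)$ and $|g_\theta(x)|$ have the form $\exp\{-\lambda^2/2+O(|\lambda|)\}$. So (T) holds for every $\nu<1/V$.

The set in (19) contains an interval of length at least $1/(C|\lambda|)$ on which $\lambda^2\sim2\log(1/\epsilon)$. Two normal priors of variance $V$ therefore satisfy (19) for every $\nu>1/V$. Corollary 1 and Theorem 5 give the following.

**COROLLARY 4.** *For normal priors with variance $V$ and arbitrary mean, the best exponent is*

$$
\frac34\quad\text{if }V\le2,\qquad\qquad\frac{3(V+1)}{5V+2}\quad\text{if }V>2.
$$

*One procedure, using neither $V$ nor an interval $J$, attains every smaller exponent.*

## 8. Concluding remarks

Two kinds of parameter value make a long run of observations uninformative about the cut point: values close to $c$, and values whose observations seldom fall near $J$. Conditions (M) and (T) limit the probability of such runs through the marginal distribution alone. This is why no mixing assumption is needed.

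Our benchmark is $r^*(G)$, as in [8]. A statistician who knew the joint law of the parameters could sometimes do better, and the upper bounds make no claim relative to that smaller risk. For the sequences of Theorem 5 the two benchmarks coincide, so the lower bound holds for both.

We have not shown that the logarithmic factors in Theorems 2 and 3 are needed. For independent normal observations, [12] and [14] have a smaller one than Theorem 3(b) gives in Case I. Priors without a cut point have been treated only under independence.

## REFERENCES

[1] BARTLETT, P. L., HAZAN, E. and RAKHLIN, A. (2007). Adaptive online gradient descent. *Adv. Neural Inf. Process. Syst.* **20**.

[2] CESA-BIANCHI, N. and LUGOSI, G. (2006). *Prediction, Learning, and Games*. Cambridge Univ. Press.

[3] CHEN, J., LEI, L., SUDIJONO, T., SUN, L. and XIE, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

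[4] HAN, Q. and ZHANG, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

[5] HAN, Y., JANA, S. and WU, Y. (2021). Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.

[6] HANNAN, J. (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* **3** 97–139. Princeton Univ. Press.

[7] JOHNS, M. V., JR. (1967). Two-action compound decision problems. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** 463–478.

[8] JOHNS, M. V., JR. and VAN RYZIN, J. (1972). Convergence rates for empirical Bayes two-action problems II. Continuous case. *Ann. Math. Statist.* **43** 934–947.

[9] KARUNAMUNI, R. J. and YANG, H. (1995). On convergence rates of monotone empirical Bayes tests for the continuous one-parameter exponential family. *Statist. Decisions* **13** 181–192.

[10] LEI, Q. and QIN, Y. (2015). Empirical Bayes test problem in continuous one-parameter exponential families under dependent samples. *Sankhyā A* **77**.

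[11] LI, J. and GUPTA, S. S. (2002). Empirical Bayes tests based on kernel sequence estimation. *Statist. Sinica* **12**, no. 4.

[12] LIANG, T. (2000). On an empirical Bayes test for a normal mean. *Ann. Statist.* **28** 648–655.

[13] MAMMEN, E. and TSYBAKOV, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27** 1808–1829.

[14] PENSKY, M. (2003). Rates of convergence of empirical Bayes tests for a normal mean. *J. Statist. Plann. Inference* **111** 181–196.

[15] STIJNEN, T. (1985). On the asymptotic behaviour of empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **13** 403–412.

[16] SUSARLA, V. (1974). Rates of convergence in the sequence-compound squared-distance loss estimation and linear-loss two-action problems for a family of scale parameter exponential distributions. *Ann. Inst. Statist. Math.* **26** 87–102.

[17] VAN HOUWELINGEN, J. C. (1976). Monotone empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **4** 981–989.

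[18] VAN RYZIN, J. (1966). The sequential compound decision problem with $m\times n$ finite loss matrix. *Ann. Math. Statist.* **37** 954–975.
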